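# Fed-MS Revisited: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fed-MS (Qi et al., ICDCS 2024) trains a model with $K$ clients and $P\le K$ servers, of which $B<P/2$ are Byzantine. Each client uploads to one random server and takes a trimmed mean of the servers' replies. Its main theorem asserts an $\mathcal O(1/T)$ rate for smooth, $\mu$-strongly convex objectives whose stochastic gradients have second moments at most $G^2$. We show that this assertion is false for every $1\le B<P/2$, so it cannot be proved at full strength. We then give a short proof of a corrected theorem. Under the same assumptions, if every server receives a nonempty uniformly sampled set of clients, the root-mean-square distance to the optimum is at most $\mathcal O(1/\sqrt T)$ plus an explicit error floor. For Fed-MS with $B\le P/3$, the floor is $\mathcal O(\sqrt{B/K}\,G/\mu)$, and this order is attained with one local step per round. The floor vanishes if $B=0$. It also vanishes for every $B<P/2$ if the same random clients upload to all servers, a modification that needs no additional messages. In these two cases we recover the published bound with its constants, after correcting a misprinted power of $\mu$.**

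***Index Terms*—Federated Learning, Byzantine Servers, Trimmed Mean, Convergence Analysis.**

## I. Introduction

A parameter server (PS) at the edge of a network may be compromised and may then send arbitrary models to its clients. Qi et al. [1] proposed Fed-MS as a defense. It uses several PSs, and each client filters their replies with a coordinatewise trimmed mean. To save communication, each client uploads to only one PS. Theorem 1 of [1] states that, for smooth strongly convex objectives with bounded gradient moments, the expected optimality gap is $\mathcal O(1/T)$ whenever the Byzantine PSs are a minority.

Our aim was a simpler proof of that theorem. **No proof of the statement as published exists, because the statement is false.** If one client alone has data that pull the model in some direction, then one PS alone reports that direction, and the filter discards the report in every round.

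The faulty step is inequality (22) of [1], which bounds $\|x+y\|^2$ by $\|x\|^2+\|y\|^2$. In the FedAvg analysis [2] that it follows, the omitted cross term has mean zero. The trimmed mean, however, has a bias of the same order as the progress made in a round.

We prove the following instead. The upper bounds use the assumptions of [1] and require that no PS is left without clients, a case in which the aggregate of [1] is undefined.

- **A corrected theorem.** For every $B<P/2$, Fed-MS approaches an explicit neighborhood of the optimum, even if Byzantine PSs send different models to different clients (Theorem 1).
- **The published bound in two settings.** With the misprint corrected, the bound of [1] holds for Fed-MS when $B=0$. It holds for every $B<P/2$ under a modified uploading rule with at most $K$ uploads per round (Corollary 2).
- **Counterexamples.** For every $1\le B<P/2$, unmodified Fed-MS can fail to converge even when all PSs follow the protocol (Proposition 3). With one local step per round and $B\le P/3$, our neighborhood has the right size up to an absolute constant (Proposition 4).

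The proof is short because it tracks the clients' mean squared distance to the optimum, rather than the distance of their average. By Jensen's inequality, sampling and averaging cannot increase this quantity. A local step is then handled by expanding one square.

**Roadmap.** Section II discusses earlier work. Section III gives the model and the published claim, and Section IV the uploading rules. Section V proves the upper bounds and Section VI the counterexamples. Section VII concludes.

## II. Related Work

**Convergence of Federated Averaging.** The analysis in [1] follows Li et al. [2] and Stich [3], and Qu et al. [4] refine the same approach. These proofs track the averaged model. Since gradients are evaluated at the local models, the one-step estimate must relate three points: the local model, the average and the optimum. Partial participation then needs a separate bound on the sampling variance [2], [4].

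When the filter is exact, our proof needs neither the three-point comparison nor the sampling variance. It also uses no variance bound for the gradients. It does not give the linear speedup of [4], which [1] does not claim either.

The ingredients have precedents. Summing the agents' squared distances and using convexity at the mixing step comes from consensus optimization [5], [6]. The drift estimate adapts those of [2], [3]. Heterogeneity is measured through gradients at the optimum in [7], and weighted telescoping appears in [8].

**Byzantine Fault Tolerant Learning.** Yin et al. [9] analyzed the trimmed mean against Byzantine clients, and Allouah et al. [10] bounded its error by the variance of the honest inputs. Our Lemma 1 is a bound of that type. It starts from the order-statistics observation (7) of [1], which we reprove.

Karimireddy et al. [11] showed that median-like rules can fail without attackers, and that memoryless rules have an error floor even on identically distributed data. Section VI carries these phenomena over to Fed-MS, whose uploading rule resembles the bucketing of [12].

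**Learning with Multiple Servers.** Byzantine servers are treated by other protocols in [13], [14]. Our modified uploading rule uses the familiar principle of replicating a computation and taking a majority, as DRACO [15] does for gradients. None of our proofs relies on a result from these papers.

## III. System Model and Problem Definitions

### A. Federated Learning with Byzantine PSs

There are $P$ PSs and $K\ge\max(P,2)$ clients. At most $B<P/2$ PSs are Byzantine. (At $B=P/2$ the filter would retain nothing.) Client $k$ has an objective $F_k:\mathbb R^d\to\mathbb R$ with minimum $F_k^*$. The global objective $F=\frac1K\sum_kF_k$ has minimizer $w^*$ and minimum $F^*$.

All clients start from a fixed point $w_0$. At step $t=0,1,\dots$, client $k$ computes
$$v_{t+1}^k=w_t^k-\eta_tg_t^k,$$
where $g_t^k$ is a fresh mini-batch gradient whose conditional mean given the past is $\nabla F_k(w_t^k)$. A round has $E$ steps. If $E\nmid t+1$, then $w_{t+1}^k=v_{t+1}^k$.

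If $E\mid t+1$, PS $i$ receives the models of a set $N_i$ of clients. Its true aggregate is
$$a^i=\frac1{|N_i|}\sum_{k\in N_i}v_{t+1}^k .$$
A benign PS sends $a^i$ to every client. A Byzantine PS may send any vector, depending on the recipient and on the whole history. In each coordinate, client $k$ discards the $B$ largest and the $B$ smallest received values and averages the rest. The result is $w_{t+1}^k$.

### B. Problem Definition

The constants $L,\mu,\sigma_k,G$ are those of Assumptions 1–4 in Section V-A. Throughout, as in [1],
$$\gamma=\max(8L/\mu,E),\qquad \eta_t=\frac2{\mu(\gamma+t)},\qquad \overline w_t=\frac1K\sum_kw_t^k,\qquad \Gamma=F^*-\frac1K\sum_kF_k^*,$$
$$\Delta=6L\Gamma+8E^2G^2+\frac1K\sum_k\sigma_k^2+\Big(\frac{4P}{(P-2B)^2}+\frac{K-P}{K-1}\cdot\frac4P\Big)E^2G^2 .$$
The claim under study is
$$\mathbb EF(\overline w_t)-F^*\le\frac{L}{2\mu^2(\gamma+t)}\big(4\Delta+\gamma\mu^2\|w_0-w^*\|^2\big).\tag{1}$$

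The printed statement differs from (1) in two ways. First, it has $\overline w_1$ where its proof has $w_0$. We cover both versions.

Second, its denominator has $\mu$ in place of $\mu^2$, although equation (25) of [1] leads to $\mu^2$. The printed power cannot be right, even for $B=0$. Multiplying all losses by $c>0$ leaves the iterates unchanged and multiplies the left side by $c$, but it multiplies the printed right side by $c^2$. Our counterexamples have $\mu=1$, so they do not depend on this correction.

## IV. Uploading Rules

### A. Challenges and Solutions

The trimmed mean is exact when all benign PSs report the same vector, because at most $B$ received values then differ from the common value in any coordinate. When benign PSs hear from different clients, the filter may discard correct reports. What matters is therefore how the sets $N_i$ are coupled, and not only how each of them is distributed.

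### B. Detailed Description

We allow any rule with the following property.

**Condition U.** *In each round, $(N_1,\dots,N_P)$ is drawn from a fixed distribution, independently of the past. Each $N_i$ is nonempty and, given its size, is a uniformly random set of clients.*

Two rules are of particular interest.

- **Sparse uploading (Fed-MS).** The sets $N_i$ partition the clients. Either the clients choose PSs independently and uniformly, conditioned on no PS being empty, or the partition is uniformly random with sizes differing by at most one. The analysis in [1] treats the sets as having equal sizes.
- **Shared uploading (a modification).** One uniformly random set of $\lfloor K/P\rfloor$ clients uploads to all PSs. This takes at most $K$ uploads per round, and at most one per client on average. The clients need a common random seed, and a selected client sends $P$ messages in that round.

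Define
$$\lambda=\begin{cases}0,&\text{if } N_1=\dots=N_P\text{ always},\\[4pt] \Big(\dfrac{2B}{P-2B}\,\max_i\mathbb E\dfrac1{|N_i|}\Big)^{1/2},&\text{otherwise.}\end{cases}$$
Thus $\lambda=0$ under shared uploading, and also whenever $B=0$.

## V. Convergence Analysis

### A. Notations and Assumptions

The assumptions of [1] are the following, for all $k$, $t$ and $u,v\in\mathbb R^d$.

**Assumption 1.** $F_k(u)\le F_k(v)+\langle\nabla F_k(v),u-v\rangle+\frac L2\|u-v\|^2$.

**Assumption 2.** $F_k(u)\ge F_k(v)+\langle\nabla F_k(v),u-v\rangle+\frac\mu2\|u-v\|^2$.

**Assumption 3.** $\mathbb E\|g_t^k-\nabla F_k(w_t^k)\|^2\le\sigma_k^2$.

**Assumption 4.** $\mathbb E\|g_t^k\|^2\le G^2$.

As in [1], [2], Assumption 4 concerns the iterates. A bound on all of $\mathbb R^d$ would contradict Assumption 2. This section uses only Assumptions 1, 2, 4 and Condition U.

For a family $x=(x^1,\dots,x^K)$ of random vectors, put
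$$\|x\|_{\mathcal K}=\Big(\frac1K\sum_k\mathbb E\|x^k\|^2\Big)^{1/2}.$$
This is an $L^2$ norm. A single vector is identified with a constant family. We write
$$r_t=\|w_t-w^*\|_{\mathcal K},\qquad \Delta_0=6L\Gamma+7E^2G^2 .$$

At an aggregation, $\overline a=\frac1P\sum_ia^i$ denotes the mean of all true aggregates, before tampering. Let $z_t=w_0$ for $t<E$. For $t\ge E$, let $z_t$ be the vector $\overline a$ of the aggregation that produced $w_{E\lfloor t/E\rfloor}$.

Adding Assumption 2 to its copy with $u$ and $v$ exchanged gives
$$\langle\nabla F_k(u)-\nabla F_k(v),u-v\rangle\ge\mu\|u-v\|^2.\tag{2}$$
Hence $\mu\|u-v\|\le\|\nabla F_k(u)-\nabla F_k(v)\|$, and likewise for $F$. By Jensen's inequality, $\mathbb E\|\nabla F_k(w_t^k)\|^2\le G^2$ for all $t\ge0$. Therefore
$$\mu\|w_0-w^*\|\le\|\nabla F(w_0)\|\le G,\qquad \mu\|w_t-w_0\|_{\mathcal K}\le2G,\qquad r_t\le3G/\mu.\tag{3}$$

### B. Analysis for estimation error

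When $\lambda=0$, every client's filter outputs exactly $\overline a$. A reader interested only in (1) can therefore skip Lemma 1 and the proof of Lemma 2(b).

**Lemma 1.** *Replace at most $B$ of $a^1,\dots,a^P$ arbitrarily, and let $e$ be the trimmed mean of the result. Then*
$$\|e-\overline a\|^2\le\frac{2B}{P-2B}\cdot\frac1P\sum_i\|a^i-\overline a\|^2 .$$

*Proof.* It suffices to treat one coordinate, with $\overline a=0$ and $a^1\le\dots\le a^P$. Put $m=P-2B$ and let $1\le j\le m$. After the replacement, at most $B+j-1$ values lie below $a^j$, and at least $B+j$ values are at most $a^{j+2B}$. So the $j$-th smallest retained value lies in $[a^j,a^{j+2B}]$. Thus $e$ lies between the mean of the $m$ smallest and the mean of the $m$ largest original values.

For any set $S$ of $m$ indices, the Cauchy–Schwarz inequality gives
$$\Big(\frac1m\sum_{i\in S}a^i\Big)^2=\frac1{m^2}\Big(\sum_i\big(\mathbf 1_{i\in S}-\tfrac mP\big)a^i\Big)^2\le\frac{P-m}{mP}\sum_i(a^i)^2 .$$
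This bounds the squares of both means, and hence $e^2$. ∎

**Lemma 2.** *If $E\mid t+1$, then*

(a) $\|\overline a-w^*\|_{\mathcal K}\le\|v_{t+1}-w^*\|_{\mathcal K}$;

(b) $\|w_{t+1}-\overline a\|_{\mathcal K}\le\lambda\|v_{t+1}-z_t\|_{\mathcal K}$.

*Proof.* Condition on everything before the sets $N_i$ are drawn, and write $v^k=v_{t+1}^k$.

(a) The vector $\overline a$ is a convex combination of the $v^k$. By Condition U, each coefficient has mean $1/K$. Apply Jensen's inequality to $\|\cdot-w^*\|^2$ and take expectations.

(b) If the sets always coincide, the left side is zero. Otherwise, let $\overline v$ be the mean of the $v^k$ and put $u^k=v^k-\overline v$. Since $\sum_{k\ne l}\langle u^k,u^l\rangle=-\sum_k\|u^k\|^2\le0$, the cross terms in $\|a^i-\overline v\|^2$ have nonpositive mean given $|N_i|$. Hence
$$\mathbb E\|a^i-\overline v\|^2\le\mathbb E\frac1{|N_i|}\cdot\frac1K\sum_k\|u^k\|^2 .$$
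A mean minimizes the sum of squared distances. So $\sum_k\|u^k\|^2\le\sum_k\|v^k-z_t\|^2$ and $\sum_i\|a^i-\overline a\|^2\le\sum_i\|a^i-\overline v\|^2$. Now apply Lemma 1 to the messages received by each client. ∎

**Lemma 3.** *If $\lambda\le1/4$, then $\|w_t-z_t\|_{\mathcal K}$ and $\|v_{t+1}-z_t\|_{\mathcal K}$ are at most $4EG\eta_t$.*

*Proof.* Since $\gamma\ge E$, we have $\eta_j\le2\eta_t$ for all $j\ge\max(0,t-E)$. Let $s=E\lfloor t/E\rfloor$, so that $z_t=z_s$. Both $w_t$ and $v_{t+1}$ arise from $w_s$ by at most $E$ local steps. Both norms are therefore at most
$$\|w_s-z_s\|_{\mathcal K}+2EG\eta_t .$$
The first term is zero if $s=0$. Otherwise, Lemma 2(b) and induction on $t$ bound it by $4\lambda EG\eta_{s-1}\le2EG\eta_t$. ∎

### C. Analysis for single step mini-batch SGD

**Lemma 4.** *If $\lambda\le1/4$, then*
$$\|v_{t+1}-w^*\|_{\mathcal K}^2\le(1-2\mu\eta_t)r_t^2+\eta_t^2\Delta_0 .$$

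*Proof.* Put $h^k=\nabla F_k(w^*)$, so that $\sum_kh^k=0$. Assumption 1 with $v=w^*$ and $u=w^*-h^k/L$ gives $\|h^k\|^2\le2L(F_k(w^*)-F_k^*)$. Hence $\|h\|_{\mathcal K}^2\le2L\Gamma$.

Expand the square, and use unbiasedness, Assumption 4 and (2):
$$\begin{aligned}\|v_{t+1}-w^*\|_{\mathcal K}^2&\le r_t^2-\frac{2\eta_t}K\sum_k\mathbb E\langle\nabla F_k(w_t^k),w_t^k-w^*\rangle+\eta_t^2G^2\\&\le(1-2\mu\eta_t)r_t^2-\frac{2\eta_t}K\sum_k\mathbb E\langle h^k,w_t^k-w^*\rangle+\eta_t^2G^2 .\end{aligned}$$
Because $\sum_kh^k=0$, we may replace $w^*$ by $z_t$ in the last sum. By Cauchy–Schwarz and Lemma 3, the middle term is then at most
$$8\eta_t^2EG\|h\|_{\mathcal K}\le\eta_t^2\big(3\|h\|_{\mathcal K}^2+\tfrac{16}3E^2G^2\big).$$
The lemma follows from $3\|h\|_{\mathcal K}^2\le6L\Gamma$ and $\frac{16}3E^2+1\le7E^2$. ∎

### D. Convergence Analysis of Fed-MS

**Theorem 1.** *Let Assumptions 1, 2, 4 and Condition U hold, and let $B<P/2$. With the step sizes of Section III-B, for every Byzantine strategy and every $t\ge0$,*
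$$r_t\le\sqrt{\frac{4\Delta_0+\gamma\mu^2\|w_0-w^*\|^2}{\mu^2(\gamma+t)}}+\frac{12\lambda G}\mu,\qquad\quad \mathbb EF(\overline w_t)-F^*\le\frac L2r_t^2 .$$

*Proof.* The second inequality follows from Assumption 1, $\nabla F(w^*)=0$ and Jensen's inequality. The first follows from (3) when $\lambda>1/4$, so let $\lambda\le1/4$.

The triangle inequality and Lemmas 2 and 3 give
$$r_{t+1}\le\|v_{t+1}-w^*\|_{\mathcal K}+4\lambda EG\eta_t\,\mathbf 1_{E\mid t+1}.$$
Put $x_t=(\gamma+t-1)r_t$, $A=4\Delta_0/\mu^2$ and $b=8\lambda EG/\mu$. Multiply by $\gamma+t$, and use Lemma 4 together with $(\gamma+t)(\gamma+t-4)\le(\gamma+t-1)^2$:
$$x_{t+1}\le\sqrt{x_t^2+A}+b\,\mathbf 1_{E\mid t+1}.$$
Since $\sqrt{(x+y)^2+A}\le\sqrt{x^2+A}+y$ for $x,y\ge0$, induction yields
$$x_t\le\sqrt{x_0^2+At}+b\lfloor t/E\rfloor .$$
Divide by $\gamma+t-1$. The last term becomes at most $8\lambda G/\mu$. For the square root, use
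$$\frac{(\gamma-1)^2}{(\gamma+t-1)^2}\le\frac\gamma{\gamma+t},\qquad\frac t{(\gamma+t-1)^2}\le\frac1{\gamma+t},$$
which hold because $\gamma\ge2$. ∎

**Corollary 2.** *Let Assumptions 1–4 hold. Then (1) holds under sparse uploading with $B=0$, and under shared uploading with any $B<P/2$. It also holds in these cases with $\mathbb E\|\overline w_1-w^*\|^2$ in place of $\|w_0-w^*\|^2$.*

*Proof.* Here $\lambda=0$ and $\Delta_0+G^2\le\Delta$, so Theorem 1 gives (1).

For the second version, the filter outputs $\overline a$, whose conditional mean is $\overline v$. So $\mathbb E\overline w_1=w_0-\eta_0\nabla F(w_0)$, even when $E=1$. By Jensen's inequality and (3),
$$\mathbb E\|\overline w_1-w^*\|^2\ge\|w_0-w^*\|^2-2\eta_0G^2/\mu .$$
Equivalently, $\gamma\mu^2\|w_0-w^*\|^2\le\gamma\mu^2\,\mathbb E\|\overline w_1-w^*\|^2+4G^2$. The extra term is absorbed because $4\Delta_0+4G^2\le4\Delta$. ∎

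## VI. Counterexamples

### A. Settings

All examples have $d=1$, $L=\mu=1$ and $w_0=0$, so $\eta_t\le1/4$. Every PS follows the protocol, which is one of the behaviors allowed to a Byzantine PS.

### B. Failure of the published theorem

**Proposition 3.** *Let $1\le B<P/2$, $K\ge P$ and $E\ge1$, and use sparse uploading. There is an instance satisfying Assumptions 1–4 in which*
$$F(\overline w_t)-F^*=\frac1{2K^2}\qquad\text{whenever }E\mid t .$$

*Proof.* Let $F_1(w)=\frac12(w-1)^2$ and $F_k(w)=\frac12w^2$ for $k>1$, with exact gradients. Then $F(w)-F^*=\frac12(w-1/K)^2$. All iterates stay in $[0,1]$, so the assumptions hold with $G=1$ and $\sigma_k=0$.

Suppose all clients begin a round at $0$. Only client 1 moves, and it uploads to one PS. Every other PS reports $0$. The filter discards the single positive report, so all clients begin the next round at $0$. ∎

Hence no bound that tends to zero can hold, whatever its constants.

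*Remark.* The failure of (1) does not come from our treatment of empty PSs. Let the clients choose PSs independently, without conditioning. Handle empty PSs by any rule that keeps the models in $[0,1]$, such as resending an earlier model.

Take the same objectives with $P=3$, $B=E=1$, $K=200$ and $t=K^3$. Some PS is empty in one of the first $t$ rounds with probability at most $3K^3(2/3)^K<0.01$. The left side of (1) therefore exceeds $0.49/K^2$. Since $\Delta<25$ and $\gamma=8$, the right side is at most $54/K^3=0.27/K^2$, with either $w_0$ or $\overline w_1$.

### C. The impact of the number of Byzantine PSs

**Proposition 4.** *Let $1\le B\le P/3$ and $K\ge P$, and use sparse uploading.*

(a) *We have $\lambda^2\le12B/K$, so the floor in Theorem 1 is $\mathcal O(\sqrt{B/K}\,G/\mu)$.*

(b) *For $E=1$, there is an instance with identical local datasets that satisfies Assumptions 1–4 and has $r_t\ge\frac16\sqrt{B/K}\,G/\mu$ for all $t$.*

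*Proof.* (a) Put $n_i=|N_i|$. Since $P-2B\ge P/3$, it suffices to show $\mathbb E[1/n_i]\le2P/K$. For the balanced partition, this follows from $n_i\ge\lfloor K/P\rfloor\ge K/(2P)$.

For conditioned independent choices, all assignments with no empty PS are equally likely. Fix $j\ne i$. Moving a marked client from $N_j$ to $N_i$ is a bijection from assignments with $n_j\ge2$ and a mark in $N_j$ to assignments with $n_i\ge2$ and a mark in $N_i$. It raises $n_i$ by one, so
$$\mathbb E\Big[\frac{n_j}{n_i+1}\mathbf 1_{n_j\ge2}\Big]=\Pr(n_i\ge2)=\Pr(n_j\ge2).$$
When $n_j=1$ the ratio is at most $1$. Thus $\mathbb E[n_j/(n_i+1)]\le1$, which also holds for $j=i$. Summing over $j$ gives $\mathbb E[1/(n_i+1)]\le P/K$. Finally, $1/n_i\le2/(n_i+1)$.

(b) Give every client a dataset of $6K$ bits, of which $B$ are ones, and put $p=B/(6K)$. Use the loss $\frac12(w-\xi)^2$, with one independently sampled bit $\xi^k$ per client and step. Then $w^*=p$. All clients hold the same model $w_t\in[0,1]$, and
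$$w_{t+1}=(1-\eta_t)w_t+\eta_tZ_t,$$
where $Z_t$ is the trimmed mean of the numbers $y^i=\frac1{n_i}\sum_{k\in N_i}\xi^k$.

Let $S=\sum_k\xi^k$. If $S\le B$, at most $B$ of the $y^i$ are nonzero, and so $Z_t=0$. Therefore
$$Z_t\le\frac{\mathbf 1_{S>B}}{P-2B}\sum_iy^i .$$
By Markov's inequality,
$$\mathbb E[\xi^k\mathbf 1_{S>B}]=p\Pr\Big(\sum_{l\ne k}\xi^l\ge B\Big)\le\frac{Kp^2}B=\frac p6 .$$
The sets $N_i$ are independent of the bits, so $\mathbb EZ_t\le\frac P{P-2B}\cdot\frac p6\le\frac p2$. By induction, $\mathbb Ew_t\le p/2$ for all $t$.

It follows that $\mathbb E(w_t-\xi^k)^2\le\mathbb Ew_t+p\le3p/2$. The assumptions therefore hold with $G^2=3p/2$ and $\sigma_k^2=p$, and
$$r_t\ge p-\mathbb Ew_t\ge\frac p2=\frac G6\sqrt{\frac BK}.\qquad∎$$

## VII. Conclusion

The $\mathcal O(1/T)$ theorem of [1] is false whenever the filter trims at least one value from each end. Under its assumptions, and with no empty PS, Fed-MS approaches a neighborhood of the optimum. For $B\le P/3$ the root-mean-square radius is $\mathcal O(\sqrt{B/K}\,G/\mu)$, and this is sharp for $E=1$. We have not determined the sharp radius for larger $E$ or for $B$ close to $P/2$. The intended bound (1) holds when $B=0$, and it holds for every Byzantine minority if the same sampled clients upload to all PSs.
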